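# The Exact Minimax Error of Subnetwork Training on Smooth Strongly Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent Subnetwork Training (IST) saves memory and communication by giving each worker only a part of the model. Shulgin and Richtárik (2023) showed that on quadratics it converges to a biased point. They asked what happens beyond quadratics and whether a modified algorithm can remove the bias. We answer both questions for smooth strongly convex losses. For arbitrary worker-dependent families of submodels, we determine the smallest worst-case error of any method, up to a factor that tends to one in high dimension. If every submodel omits a fraction $\delta$ of the coordinates and the condition number is $\kappa$, the optimal squared relative distance to the solution is
$$\frac{\delta(\kappa-1)^2}{\delta(\kappa-1)^2+4\kappa}.$$
The lower bound allows unlimited rounds, local steps and communication. In particular, no method that splits the model evenly among two or more workers has a better guarantee in high dimension than two steps of gradient descent. A simple correction of IST attains the optimum. We also find the sharp worst-case bias of uncorrected IST, and the exact compression level above which its variant with unmasked gradients can diverge.

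## 1 Introduction

Large models are trained on many devices at once, and often no single device can hold the whole model. One remedy is to give each device a submodel, obtained by setting the remaining parameters to zero. This changes the points at which gradients are computed. As a result, the workers may never evaluate the loss anywhere near its minimizer.

### 1.1 The price of training on submodels

**IST.** The method of Yuan et al. (2022) splits the model into disjoint parts, trains them in parallel and merges the results. Shulgin and Richtárik (2023) analyzed it on quadratics. With suitably scaled sketches it converges linearly when the solution is zero. Otherwise it generally has a bias that no step size removes. For smooth losses they proved an upper bound that depends on the largest norm of the iterates. They left open both a sharper theory beyond quadratics and the design of methods that overcome the bias.

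**Federated learning.** Related methods assign submodels of different sizes to devices of different capacities (Diao et al., 2021; Horváth et al., 2021). Since the devices also hold different data, one would like to know how much accuracy is lost when only a few of them are constrained.

In both settings, an error term in the analysis of one algorithm does not tell us whether another algorithm could do better. We compute the part of the error that no algorithm can avoid.

### 1.2 Summary of contributions

- We give a formula for the minimax error of submodel training, valid for arbitrary families of submodels and heterogeneous data (Theorem 1). To our knowledge, this is the first lower bound on the bias that applies to every method.
- We show that IST with two small changes attains this error for submodels of prescribed sizes. The submodels can remain disjoint, and no bound on gradient norms or gradient dissimilarity is assumed (Theorem 2).
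- We find the sharp worst-case bias of uncorrected IST. Its square exceeds the optimum by a factor of order $\kappa/n$ when $\kappa$ is large compared with the number of workers $n$ (Theorem 3).
- We find the exact stability threshold of an iteration covered by the smooth analysis of Shulgin and Richtárik. Above the threshold, the iterates can diverge for every constant step size, even with identical workers and solution zero (Theorem 4).

## 2 Formalism and setup

The problem is
$$\min_{x\in\mathbb R^d}\ f(x):=\frac1n\sum_{i=1}^n f_i(x),$$
where worker $i$ holds $f_i$. The minimizer is denoted by $x^\star$.

**Assumption 1.** Each $f_i$ belongs to the class $\mathcal F$ of $\mu$-strongly convex functions with $L$-Lipschitz gradient. The constants $0<\mu<L$ are known.

Throughout, we write
$$\kappa=\frac L\mu,\qquad M=L-\mu,\qquad \lambda=\frac{L+\mu}2,\qquad \rho=\frac{\kappa-1}{\kappa+1},\qquad \theta=\frac1{\rho^2}-1=\frac{4\kappa}{(\kappa-1)^2}.$$
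A gradient step of size $1/\lambda$ contracts the distance to $x^\star$ by the factor $\rho$.

**Definition 1 (Submodels).** Worker $i$ has a nonempty family $\mathcal S_i$ of subsets of $[d]$. Its set of submodels $\Sigma_i$ consists of all vectors whose support is contained in a member of $\mathcal S_i$. The worker has *capacity* $q_i$ if $\mathcal S_i$ consists of all sets of size $q_i$. We assume that $[d]\notin\mathcal S_i$ for at least one $i$.

**Definition 2 (Minimax error).** A *submodel method* is any rule, possibly randomized, that produces a point $\hat x\in\mathbb R^d$ from the restrictions of $f_i$ and $\nabla f_i$ to $\Sigma_i$, $i\in[n]$. The *minimax error* $\mathcal R$ is the infimum of the constants $C$ for which some submodel method guarantees
$$\mathbb E\|\hat x-x^\star\|^2\le C\|x^\star\|^2$$
on every problem satisfying Assumption 1.

The output may be dense. Returning zero gives $C=1$.

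When all workers have capacity $q$, with $1\le q<d$, we put
$$p=\frac qd,\qquad \delta=1-p,\qquad \omega=\frac dq-1.$$
A *uniform $q$-mask* $\mathbf P$ is the coordinate projection onto a uniformly random set of size $q$. The sketch $\mathbf P/p$ is an unbiased compressor with variance parameter $\omega$.

IST takes $d=qn$ and uses the masks $\mathbf P_1^k,\dots,\mathbf P_n^k$ of a fresh random partition of $[d]$ into blocks of size $q$. With one local step it reads
$$x^{k+1}=x^k-\gamma\sum_{i=1}^n\mathbf P_i^k\nabla f_i(n\mathbf P_i^kx^k).\tag{1}$$

### 2.1 Issues with existing bounds

Khaled and Richtárik (2019) obtain a squared error of order $\kappa\omega\|x^\star\|^2$ for gradient descent with compressed iterates, provided $\omega=O(1/\kappa)$. This condition excludes IST on ill-conditioned problems, because IST has $\omega=n-1$.

The smooth analysis of Shulgin and Richtárik (2023, Appendix C) allows every $\omega$, but its error term contains $\max_k\|x^k\|^2$, which it does not bound. Neither result says whether a useful guarantee is possible for $\omega\gg1/\kappa$.

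### 2.2 Scope of the model

**(a)** Definition 2 reveals all submodel values and gradients at once. Our lower bound therefore covers adaptive masks, rescaled sketches, exact local minimization, control variates and arbitrary computation on the server.

**(b)** Definition 2 also reveals partial derivatives with respect to omitted coordinates, which an IST worker does not compute. This strengthens the lower bound. The method of Section 3.1 does not use them.

**(c)** Non-quadratic losses are essential for the lower bound, since a quadratic is determined by its values on vectors with two nonzero entries.

## 3 Irreducible bias of all submodel methods

For a probability vector $w$ on $[d]$, let
$$\delta_i(w):=\min_{S\in\mathcal S_i}\sum_{j\notin S}w_j$$
be the least mass that worker $i$ must omit. For $\xi\ge0$, define
$$\Psi(\xi):=\max_w\ \frac1n\sum_{i=1}^n\sqrt{1+\xi\,\delta_i(w)}.$$
This function is continuous and increases strictly from $1$ to $\infty$. Hence there is a unique $\xi^\star>0$ with $\Psi(\xi^\star)=1/\rho$. We set
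$$\mathcal E:=\frac1{1+\xi^\star}.$$

**Theorem 1.** Let $w^\star$ attain the maximum in $\Psi(\xi^\star)$, and let $N:=d\cdot\min\{\delta_i(w^\star):\delta_i(w^\star)>0\}$. Then
$$\Big(1-\frac3{\sqrt N}\Big)\mathcal E\ \le\ \mathcal R\ \le\ \mathcal E.$$
If all families $\mathcal S_i$ coincide, the lower bound already holds for homogeneous problems, where $f_1=\dots=f_n$.

For capacities $q_i$ we have $\delta_i(w)\le1-q_i/d$, with equality for uniform $w$. So $w^\star$ can be taken uniform, and
$$N=\min\{d-q_i:q_i<d\}.$$
The two bounds then match as the number of omitted coordinates grows, uniformly in $\kappa$ and $n$.

The lower bound uses about $\sqrt N$ problems that agree on every submodel. Their minimizers form a regular simplex whose center is far from the submodels of every constrained worker. Each minimizer is displaced along the positive half of its own coordinate axis. On the submodels, the losses have curvature $\mu$ along the positive halves of these axes and curvature $L$ along the negative halves. This asymmetry lets all the problems share the same values and gradients with no loss in the constant.

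We now evaluate the formula in three cases.

**1. Equal capacities.** Here $\xi^\star\delta=\theta$, so
$$\mathcal E=\frac{\delta}{\delta+\theta}=\sum_{t\ge1}\delta\,p^{t-1}\rho^{2t}.\tag{2}$$
The series is the guarantee of gradient descent that starts at zero and stops after each step with probability $\delta$. In the worst case, knowing the loss on all submodels is thus worth a geometric number of full gradient steps, with mean $1/\delta$.

For IST this mean is $n/(n-1)$. For every $n\ge2$,
$$\mathcal E\ge\frac1{1+2\theta}\ge\rho^4,$$
and $\rho^4$ is the guarantee of two gradient steps.

Formula (2) also shows that $\mathcal E\le1/2$ exactly when $\delta\le\theta$. For large $\kappa$, the restrictive condition $\omega=O(1/\kappa)$ is therefore necessary for any method to halve the squared error of the zero vector. When $\kappa$ is large and $\kappa\omega$ is small, $\mathcal E\approx\kappa\omega/4$.

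**2. A few constrained workers.** Suppose a fraction $\alpha$ of the workers has capacity $(1-\delta)d$ and the others hold the full model. The equation for $\xi^\star$ becomes
$$\sqrt{1+\xi^\star\delta}=1+\frac{2}{\alpha(\kappa-1)}.$$
Hence (2) holds with $\kappa$ replaced by $1+\alpha(\kappa-1)$.

For example, if $\kappa\ge9n+1$, a single worker restricted to half of the coordinates forces $\mathcal E>1/2$. This effect is entirely due to heterogeneous data. If the losses were known to be identical, any unconstrained worker could solve the problem alone.

**3. Subnetworks formed from neurons.** If all workers share one family, (2) holds with $\delta=\max_w\delta_1(w)$ and $p=1-\delta$. Suppose the coordinates are indexed by the weights of a fully connected network with at least two hidden layers, and a submodel keeps a fraction $1/n$ of the neurons in each hidden layer.

A random submodel contains every coordinate with probability at least $1/n^2$, so $\delta\le1-1/n^2$. Taking $w$ uniform on the weights between two hidden layers gives equality.

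### 3.1 A correction of IST that attains the floor

Let worker $i$ have capacity $q_i$. We make two changes to IST. First, the rescaling of the submodel is replaced by weight decay on the server. Second, a few *probe* coordinates inside each submodel are set to zero. Their partial derivatives give an unbiased estimate of the gradient on all zeroed coordinates.

**Algorithm 1 (Corrected IST).** The parameters are a step size $\gamma$, an integer $1\le\ell\le\min_iq_i$ and a starting point $x^0$. Put $p_i=(q_i-\ell)/d$. In round $k=0,1,\dots$, using fresh randomness:

1. For each worker, draw a uniform set $S_i$ of size $q_i$ and a uniform subset $J_i\subset S_i$ of size $\ell$. The sets of different workers may be dependent, for instance disjoint blocks of one random permutation.
2. Let $\mathbf P_i$ project onto $S_i\setminus J_i$, let $\mathbf P_i'$ project onto $J_i$, and put $\mathbf Q_i=\mathbf P_i+\frac{d-q_i+\ell}{\ell}\mathbf P_i'$.
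3. Worker $i$ receives $\mathbf P_ix^k$ and returns the coordinates of $\nabla f_i(\mathbf P_ix^k)$ that lie in $S_i$.
4. The server sets
$$x^{k+1}=x^k-\frac\gamma n\sum_{i=1}^n\Big[\mathbf Q_i\nabla f_i(\mathbf P_ix^k)+\lambda(1-p_i)x^k\Big].$$

A worker with $q_i=d$ uses no probes. For such a worker, $\mathbf P_i=\mathbf Q_i=\mathbf I$ and $p_i=1$.

**Theorem 2.** Let Assumption 1 hold, let $N=\min\{d-q_i:q_i<d\}$, and put
$$\beta=1-\frac\rho n\sum_i\sqrt{p_i},\qquad \sigma_\star^2=\frac1n\sum_i\|\nabla f_i(x^\star)\|^2.$$
There is a point $x^\circ$, independent of $\gamma$ and $x^0$, such that
$$\|x^\circ-x^\star\|^2\le\Big(1+\frac\ell N\Big)\mathcal E\,\|x^\star\|^2.$$
For $0<\gamma\le\beta\ell/(4dL)$, the iterates of Algorithm 1 satisfy
$$\mathbb E\|x^k-x^\circ\|^2\le\Big(1-\frac{\gamma\lambda\beta}2\Big)^k\|x^0-x^\circ\|^2+\frac{8\gamma d}{\ell\lambda\beta}\Big(L^2\|x^\star\|^2+\sigma_\star^2\Big).$$

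The last term vanishes with the step size, and the remaining error is minimax optimal as $N\to\infty$ and $\ell/N\to0$. For disjoint submodels and $n\ge2$, we have $\beta\ge1-1/\sqrt n$. The linear rate is then bounded independently of $\kappa$.

## 4 Bias of the existing methods

In this section all workers have the same capacity $q$.

### 4.1 Bias of IST

Iteration (1) is stochastic gradient descent on the strongly convex function $x\mapsto\mathbb E f(\mathbf Px/p)$, where $\mathbf P$ is a uniform $q$-mask. This viewpoint is due to Demidovich et al. (2023). Let $x^\infty$ be the minimizer of this function. It is the unique point at which the expected update of IST vanishes.

**Theorem 3.** For every $f\in\mathcal F$,
$$\|x^\infty-x^\star\|^2\le\Big(\delta+\frac{p\delta}\theta\Big)\|x^\star\|^2.$$
If $\delta(\kappa-1)^2\ge\kappa+1$, homogeneous quadratic problems attain this constant in the limit of large even $d$ with $q/d=p$ fixed.

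For $n\ge2$ workers, the sharpness condition holds whenever $\kappa\ge2+\sqrt5$. The constant is then
$$\Big(1-\frac1n\Big)\Big(1+\frac{(\kappa-1)^2}{4n\kappa}\Big).$$
It exceeds one exactly when $\delta>\theta$. In that regime, the limit of IST can be farther from the solution than the zero vector is.

The ratio of this constant to the optimum (2) equals $1+\theta+p\delta/\theta$. For $n=2$ and $\kappa=100$, the worst-case squared relative error of IST is about $6.63$, while the optimum is about $0.925$.

### 4.2 Divergence with unmasked gradients

Shulgin and Richtárik (2023, Appendix C) allow the model and the gradient to be compressed by different operators. With no gradient compression and identical losses, their iteration has the form
$$x^{k+1}=x^k-\frac\gamma n\sum_{i=1}^n\nabla f\big(\mathbf P_i^kx^k/p\big).\tag{3}$$
We let each $\mathbf P_i^k$ be a uniform $q$-mask, with arbitrary dependence within a round and independence across rounds. The case $n=1$ is gradient descent with a compressed model, discussed in their Section 2.1.

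**Theorem 4.** Let $a=(1,\dots,1)/\sqrt d$.

**(i)** If $\omega<\theta$, then $\sup_k\mathbb E\|x^k\|^2<\infty$ for every $f\in\mathcal F$ and all sufficiently small $\gamma>0$.

**(ii)** If $\omega>\theta$, there is $f\in\mathcal F$ with $x^\star=0$ such that, for every $\gamma>0$,
$$\mathbb E\langle x^k,a\rangle\ge(1+\gamma c)^k\langle x^0,a\rangle,\qquad c:=\frac M2\sqrt{1+\omega}-\lambda>0.$$
If the masks in each round partition $[d]$, this holds on every run, without the expectation.

For partitions among $n\ge2$ workers, part (ii) applies whenever $\kappa>3+2\sqrt2$.

The example is consistent with the bound of Shulgin and Richtárik, but it shows that the factor $\max_k\|x^k\|^2$ in that bound can grow exponentially. This factor also cannot be replaced by $\|x^\star\|^2$. Indeed, starting from $x^0=a$ gives $\|\nabla f(x^k)\|\ge\mu$ for all $k$, although $x^\star=0$. The theorem does not apply to iteration (1), which masks the gradient as well.

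### 4.3 Comparison to previous works

**Submodel training and compressed iterates.** Yuan et al. (2022), Khaled and Richtárik (2019), Demidovich et al. (2023) and the recent preprint arXiv:2511.06132 prove upper bounds for particular methods or surrogate objectives. Theorem 1 shows that, for sparsification, the $O(\kappa\omega)$ error of Khaled and Richtárik has the optimal order. It also gives the sharp constant and covers every $\omega$.

**Negative examples.** Shulgin and Richtárik (2023) exhibit the bias of one estimator on quadratics. Dorfman et al. (2023) give a one-dimensional example in which gradients at compressed weights lead to the wrong point. Beznosikov et al. (2020) show divergence caused by biased gradient compression on heterogeneous losses. Each example concerns a fixed algorithm. Theorem 1 covers all algorithms, and Theorem 4 needs neither biased compression nor heterogeneity.

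**Sparse optimization.** Liu and Barber (2018) prove limits for thresholding methods, and Lin, Mirrokni and Woodruff (2026) prove conditional hardness for sparse least squares. In those problems the output must be sparse. Here only the evaluation points are restricted.

**Techniques.** Bounding the error through indistinguishable problems is the radius-of-information principle (Traub, Wasilkowski and Woźniakowski, 1988). Smoothed maxima and convex extensions are standard in oracle lower bounds (Guzmán and Nemirovski, 2015; Drori and Taylor, 2021). Our upper bound adapts the usual proof of the extension theorem of Kirszbraun (1934).

## 5 Conclusions and future work

Beyond quadratics, the bias of subnetwork training cannot be removed by changing the algorithm. We computed its smallest worst-case value, attained that value by a correction of IST, and measured how far the original method is from it.

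These are worst-case statements. The weight decay in Algorithm 1 is strong and need not help on easy problems. For ill-conditioned losses and small submodels, a useful guarantee requires more structure than smoothness and strong convexity provide. It remains open to find the exact minimax function gap and gradient norm, and the exact value of $\mathcal R$ when only a bounded number of coordinates is omitted.

## A Basic and auxiliary facts

Define a quadratic form on pairs of vectors by
$$\Gamma(g,h):=\|g\|^2-2\lambda\langle g,h\rangle+\mu L\|h\|^2=\|g-\lambda h\|^2-\frac{M^2}4\|h\|^2.$$

**Lemma 1** (Nesterov, 2004, Theorem 2.1.12). If $f\in\mathcal F$, then $\Gamma(\nabla f(x)-\nabla f(y),\,x-y)\le0$ for all $x,y$. Equivalently, the map $x\mapsto x-\nabla f(x)/\lambda$ is $\rho$-Lipschitz.

We write $R_i(x)=x-\nabla f_i(x)/\lambda$. Since $\nabla f(x^\star)=0$,
$$x^\star=\frac1n\sum_iR_i(x^\star).\tag{4}$$

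**Lemma 2** (Moreau envelope; see Bauschke and Combettes, 2017). Let $h$ be proper, closed and convex. Then
$$\operatorname{env}h(x):=\min_v\Big\{h(v)+\frac M2\|x-v\|^2\Big\}$$
is convex and has an $M$-Lipschitz gradient. The minimizer $v$ is unique and is characterized by $M(x-v)\in\partial h(v)$. The gradient at $x$ equals $M(x-v)$.

In particular, $\operatorname{env}h+\frac\mu2\|\cdot-x_0\|^2\in\mathcal F$ for every $x_0$.

## B Proofs

### B.1 Lower bound in Theorem 1

We may assume $N>9$. Write $w=w^\star$ and $\delta_i=\delta_i(w)$, and let $s=\lceil\sqrt N\rceil$. Then $2\le s<N\le d$.

**A region that the submodels avoid.** The $s$ coordinates of least $w$-mass have total mass at most $s/d$. Write $x=(y,t)$, where $t\in\mathbb R^s$ collects these coordinates. Let $m\in\mathbb R^{d-s}$ have entries $\sqrt{w_j}$ on the remaining coordinates, so that $\|m\|\le1$. Put
$$r_i:=\sqrt{(1-s/N)\,\delta_i}.$$
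We claim that
$$(y,t)\in\Sigma_i\quad\Longrightarrow\quad\|y-m\|\ge r_i.\tag{5}$$
This is trivial if $\delta_i=0$. Otherwise $\delta_i\ge N/d$. The zero coordinates of $y$ have mass at least $\delta_i-s/d$, so $\|y-m\|^2\ge\delta_i-s/d\ge r_i^2$.

**The losses.** Set
$$\tau:=\sqrt{\frac{1-s/N}{\xi^\star}},\qquad b_i:=\frac M2\Big(\sqrt{\tau^2+r_i^2}-\tau\Big)\ge0.$$
Since $r_i^2/\tau^2=\xi^\star\delta_i$ and $\Psi(\xi^\star)=1/\rho$, we have
$$b_i\Big(\tau+\frac{b_i}M\Big)=\frac{Mr_i^2}4,\qquad \frac1n\sum_ib_i=\frac{M\tau}2\Big(\frac1\rho-1\Big)=\mu\tau.\tag{6}$$

Let $\iota(t)=0$ if all entries of $t$ are nonnegative, and $\iota(t)=+\infty$ otherwise. For $j\in[s]$, define
$$h_{i0}(y,t)=\frac{Mr_i}2\|y-m\|+\iota(t),$$
$$h_{ij}(y,t)=\max\Big\{\frac{Mr_i}2\|y-m\|,\ \frac{Mr_i^2}4-b_it_j\Big\}+\iota(t).$$
For $0\le j\le s$, let
$$F_{ij}(y,t)=\operatorname{env}h_{ij}(y,t)+\frac\mu2\big(\|y-m\|^2+\|t\|^2\big).$$
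These functions belong to $\mathcal F$ by Lemma 2.

**The losses agree where $\|y-m\|\ge r_i$.** If $r_i=0$, then $b_i=0$ and all $h_{ij}$ coincide. Suppose $r_i>0$ and $\|y-m\|\ge r_i$.

The minimum defining $\operatorname{env}h_{i0}(y,t)$ is attained at $v=(y',t_+)$. Here $t_+$ is the positive part of $t$, and $y'$ is obtained by moving $y$ a distance $r_i/2$ toward $m$. Hence
$$\frac{Mr_i}2\|y'-m\|\ge\frac{Mr_i^2}4\ge\frac{Mr_i^2}4-b_i(t_+)_j,$$
which gives $h_{ij}(v)=h_{i0}(v)$.

Since $h_{ij}\ge h_{i0}$ everywhere, the same $v$ attains the minimum defining $\operatorname{env}h_{ij}(y,t)$, with the same value. By Lemma 2, $F_{ij}$ and $F_{i0}$ have equal values and gradients at $(y,t)$.

**The minimizers differ.** Fix $j\in[s]$, and put
$$z=(m,\tau e_j),\qquad v_i=\big(m,(\tau+b_i/M)e_j\big).$$
The affine function $Mr_i^2/4-b_it_j$ lies below $h_{ij}$. By (6), both functions vanish at $v_i$. Therefore
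$$M(z-v_i)=(0,-b_ie_j)\in\partial h_{ij}(v_i).$$
Lemma 2 gives $\nabla F_{ij}(z)=(0,(\mu\tau-b_i)e_j)$. By (6), these gradients average to zero over $i$. Thus $z$ minimizes $\frac1n\sum_iF_{ij}$.

**Conclusion.** Let problem $j\in[s]$ have the losses
$$f_i(y,t)=F_{ij}\big(y,\ t+\tfrac\tau s\mathbf 1\big).$$
Translation in $t$ preserves the region $\|y-m\|\ge r_i$. By (5), all $s$ problems give a submodel method the same input, so its output has the same law on each of them.

Their minimizers are $z_j=(m,\tau(e_j-\mathbf 1/s))$. These have mean $(m,0)$ and lie at squared distance $V=\tau^2(1-1/s)$ from it. For every point $\hat x$,
$$\frac1s\sum_j\|\hat x-z_j\|^2\ge V,\qquad\text{while}\qquad\|z_j\|^2\le1+V.$$
It follows that $\mathcal R\ge V/(1+V)$.

Finally, $V=c/\xi^\star$ with $c=(1-1/s)(1-s/N)$, and $1-3/\sqrt N\le c\le1$. Hence
$$\mathcal R\ge\frac c{\xi^\star+c}\ge c\,\mathcal E.$$
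If the families coincide, then $r_i$ and $b_i$ do not depend on $i$, so the problems are homogeneous. ∎

### B.2 Upper bound in Theorem 1

Fix the input of the method. Let $Z$ be the set of minimizers of all problems that satisfy Assumption 1 and produce this input. It suffices to show that the closed balls with centers $z\in Z$ and radii $\sqrt{\mathcal E}\|z\|$ have a common point, since the method can return that point.

The input determines $\nabla f(0)$. So if $0\in Z$, then $Z=\{0\}$ and we are done. Otherwise, by compactness of the balls, it suffices to treat finitely many nonzero points $z_1,\dots,z_s\in Z$.

Let $c$ minimize
$$\max_j\frac{\|c-z_j\|^2}{\|z_j\|^2},$$
and let $\eta$ be the minimum. We must show $\eta\le\mathcal E$, and may assume $\eta>0$.

By optimality, zero is a convex combination of the vectors $(c-z_j)/\|z_j\|^2$ over the indices attaining the maximum. Hence $c=\mathbb Ez$ for a random point $z$ supported on the corresponding $z_j$. Its variance satisfies
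$$V:=\mathbb E\|z-c\|^2=\eta\,\mathbb E\|z\|^2=\eta\,(\|c\|^2+V)>0.\tag{7}$$

Let $w_l=c_l^2/\|c\|^2$, or let $w$ be any probability vector if $c=0$. Restricting $c$ to a best set in $\mathcal S_i$ gives a point $y_i\in\Sigma_i$ with $\|y_i-c\|^2=\delta_i(w)\|c\|^2$. Therefore
$$\mathbb E\|z-y_i\|^2=V+\delta_i(w)\|c\|^2.$$

The point $b=\frac1n\sum_iR_i(y_i)$ is determined by the input, so it is the same for all problems under consideration. Applying (4) and Lemma 1 to a problem with minimizer $z_j$ gives
$$\|z_j-b\|\le\frac\rho n\sum_i\|z_j-y_i\|.$$
By Minkowski's inequality,
$$\sqrt V\le\big(\mathbb E\|z-b\|^2\big)^{1/2}\le\frac\rho n\sum_i\sqrt{V+\delta_i(w)\|c\|^2}.$$
Thus $\Psi(\|c\|^2/V)\ge1/\rho$, which means $\|c\|^2/V\ge\xi^\star$. By (7), $\eta\le1/(1+\xi^\star)=\mathcal E$. ∎

### B.3 Corrected IST: proof of Theorem 2

**The expected update.** Let $q_i<d$. Given $\mathbf P_i$, the set $J_i$ is a uniform $\ell$-subset of the $d-q_i+\ell$ coordinates that $\mathbf P_i$ sets to zero. Hence
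$$\mathbb E[\mathbf Q_i\mid\mathbf P_i]=\mathbf I,\qquad\mathbb E[\mathbf Q_i^2\mid\mathbf P_i]\preceq\frac d\ell\,\mathbf I.\tag{8}$$
These relations also hold when $q_i=d$. Since $\mathbb E\mathbf P_i=p_i\mathbf I$,
$$\mathbb E[x^{k+1}\mid x^k]=(1-\gamma\lambda)x^k+\gamma\lambda\,T(x^k),\qquad T(x):=\frac1n\sum_i\mathbb E\,R_i(\mathbf P_ix).$$
Lemma 1 and the bound $\mathbb E\|\mathbf P_iv\|\le\sqrt{p_i}\|v\|$ show that $T$ is a contraction with factor $1-\beta$. Let $x^\circ$ be its fixed point.

**The bias.** Put $D=\|x^\circ-x^\star\|$. Then
$$\mathbb E\|\mathbf P_ix^\circ-x^\star\|^2=p_iD^2+(1-p_i)\|x^\star\|^2.\tag{9}$$
By (4) and Lemma 1,
$$D\le\frac\rho n\sum_i\sqrt{p_iD^2+(1-p_i)\|x^\star\|^2}.$$
Suppose $D>0$, and let $\zeta=\|x^\star\|^2/D^2-1$. Dividing by $\rho D$ gives
$$\frac1\rho\le\frac1n\sum_i\sqrt{1+(1-p_i)\zeta}.$$
In particular $\zeta>0$. Since $1-p_i\le(1+\ell/N)(1-q_i/d)$, we obtain $\Psi((1+\ell/N)\zeta)\ge1/\rho$. Hence $\zeta\ge\xi^\star/(1+\ell/N)$, and
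$$D^2=\frac{\|x^\star\|^2}{1+\zeta}\le\Big(1+\frac\ell N\Big)\mathcal E\|x^\star\|^2.$$
Both this bound and $D\le\|x^\star\|$ also hold when $D=0$.

**The rate.** By (9) and $D\le\|x^\star\|$,
$$\sigma^2:=\frac1n\sum_i\mathbb E\|\nabla f_i(\mathbf P_ix^\circ)\|^2\le2L^2\|x^\star\|^2+2\sigma_\star^2.$$
By (8) and Jensen's inequality, the conditional variance of $x^{k+1}$ is at most
$$\frac{\gamma^2d}{\ell n}\sum_i\mathbb E\big[\|\nabla f_i(\mathbf P_ix^k)\|^2\mid x^k\big]\le\frac{2\gamma^2d}\ell\big(L^2\|x^k-x^\circ\|^2+\sigma^2\big).$$

The step size condition gives $\gamma\lambda\le1/4$ and $2\gamma^2dL^2/\ell\le\gamma\lambda\beta$. The conditional mean of $x^{k+1}$ lies within distance $(1-\gamma\lambda\beta)\|x^k-x^\circ\|$ of $x^\circ$. Therefore
$$\mathbb E\big[\|x^{k+1}-x^\circ\|^2\mid x^k\big]\le\big((1-\gamma\lambda\beta)^2+\gamma\lambda\beta\big)\|x^k-x^\circ\|^2+\frac{2\gamma^2d\sigma^2}\ell.$$
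The coefficient of $\|x^k-x^\circ\|^2$ is at most $1-\gamma\lambda\beta/2$. Unrolling the recursion proves the theorem. ∎

### B.4 Bias of IST: proof of Theorem 3

For vectors $u,v,m$, put
$$h=pu-m,\qquad C=p\mu L\|u-m\|^2+\delta\,\Gamma(v,m).$$
Expanding the squares, with $p+\delta=1$ and $\lambda^2=M^2/4+\mu L$, gives three identities:
$$\|h\|^2=\frac{pC}{\mu L}+\delta\|m\|^2+\frac{p\delta}{\mu L}\Big(2\langle\lambda v-\mu Lu,m\rangle-\|v\|^2\Big),\tag{10}$$
$$\|\lambda v-\mu Lu\|^2=\frac{M^2}4\|v\|^2+\mu L\,\Gamma(v,u),\tag{11}$$
$$C=\Gamma(-\delta v,h)+p\delta\,\Gamma(v,u).\tag{12}$$

**Upper bound.** Take $m=x^\star$ and $u=x^\infty/p$, so that $h=x^\infty-x^\star$. Let $y=\mathbf Pu$ and $g=\nabla f(y)$. Optimality of $x^\infty$ means $\mathbb E[\mathbf Pg]=0$.

Define $v_j=-\mathbb E[g_j\mid\mathbf P_{jj}=0]$. Then
$$g=-(\mathbf I-\mathbf P)v+g',\qquad\mathbb E[g_j'\mid\mathbf P_{jj}]=0\quad\text{for all }j.$$
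The $j$-th coordinates of $y$ and of $(\mathbf I-\mathbf P)v$ depend only on $\mathbf P_{jj}$. So all cross terms with $g'$ below have mean zero.

Lemma 1 at the points $y$ and $x^\star$ gives
$$0\ge\mathbb E\,\Gamma(g,y-m)=C+\mathbb E\|g'\|^2.$$
Lemma 1 at two independent copies of $y$ gives
$$0\ge\mathbb E\,\Gamma(g-\mathbb Eg,\ y-\mathbb Ey)=p\delta\,\Gamma(v,u)+\mathbb E\|g'\|^2.$$
Thus $C\le0$, and (11) yields $\|\lambda v-\mu Lu\|\le\frac M2\|v\|$. The last bracket in (10) is therefore at most
$$M\|v\|\|m\|-\|v\|^2\le\frac{M^2}4\|m\|^2.$$
Since $M^2/(4\mu L)=1/\theta$, the upper bound follows.

**Equality in two dimensions.** Let $\mathbf H=\operatorname{diag}(\mu,L)$. For a unit vector $m\in\mathbb R^2$, set
$$v=\frac M2(-m_1,m_2),\qquad u=\mathbf H^{-1}v.$$
Then $\Gamma(v,u)=0$, $\|v\|=M/2$ and $\lambda v-\mu Lu=\frac{M^2}4m$. Moreover, $C=c_1m_1^2+c_2m_2^2$, where
$$c_1=p\kappa\lambda^2+\delta\lambda\Big(L+\frac M2\Big)>0,\qquad c_2=\frac{\lambda\mu}{2\kappa}\Big(\kappa+1-\delta(\kappa-1)^2\Big)\le0.$$
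We can therefore choose $m$ so that $C=0$. Then (10) gives $\|h\|^2=\delta+p\delta/\theta$, and (12) gives $\|-\delta v-\lambda h\|=\frac M2\|h\|$.

Hence there is a symmetric orthogonal matrix $\mathbf O$, either a reflection or the identity, with $\frac M2\mathbf Oh=-\delta v-\lambda h$. The matrix $\mathbf K=\lambda\mathbf I+\frac M2\mathbf O$ has eigenvalues in $\{\mu,L\}$. It satisfies $\mathbf Kh=-\delta\mathbf Hu$, that is,
$$(p\mathbf K+\delta\mathbf H)u=\mathbf Km.\tag{13}$$

**Lifting to dimension $d$.** Split $[d]$ into two halves, and let the columns of $\mathbf U\in\mathbb R^{d\times2}$ be their normalized indicator vectors. Let $\mathbf D$ be diagonal, with entries $\mu$ on the first half and $L$ on the second. Define
$$\mathbf A=\mathbf D+\mathbf U(\mathbf K-\mathbf H)\mathbf U^\top,\qquad f(x)=\tfrac12(x-\mathbf Um)^\top\mathbf A(x-\mathbf Um).$$
The matrix $\mathbf A$ acts as $\mathbf K$ on the range of $\mathbf U$ and as $\mathbf D$ on its orthogonal complement. So $f\in\mathcal F$, and $x^\star=\mathbf Um$ has norm one.

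The diagonal of $\mathbf A$ is constant on each half and differs from that of $\mathbf D$ by $O(L/d)$. Thus $\operatorname{Diag}(\mathbf A)\mathbf U=\mathbf U\mathbf H_d$ for diagonal matrices $\mathbf H_d\to\mathbf H$.

With $p_d=(q-1)/(d-1)$, we have
$$\mathbb E[\mathbf{PAP}]=p\big(p_d\mathbf A+(1-p_d)\operatorname{Diag}(\mathbf A)\big).$$
The optimality condition $\mathbb E[\mathbf{PAP}]\,x^\infty/p=p\mathbf Ax^\star$ then gives
$$x^\infty=p\,\mathbf U\big(p_d\mathbf K+(1-p_d)\mathbf H_d\big)^{-1}\mathbf Km.$$
By (13), $\|x^\infty-x^\star\|^2\to\|pu-m\|^2=\delta+p\delta/\theta$ as $d\to\infty$. ∎

### B.5 Stability threshold: proof of Theorem 4

The condition $\omega<\theta$ is equivalent to $\rho\sqrt{1+\omega}<1$. The condition $\omega>\theta$ is equivalent to $c>0$.

**(i)** Condition on $x^k=x$, and put $D=\|x-x^\star\|$ and $y=\mathbf Px/p$. Then $\mathbb Ey=x$, and
$$\big(\mathbb E\|y-x^\star\|^2\big)^{1/2}=\big(D^2+\omega\|x\|^2\big)^{1/2}\le B:=\sqrt{1+\omega}\,D+\sqrt\omega\,\|x^\star\|.$$
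Lemma 1 gives $\|\mathbb E\nabla f(y)-\lambda(x-x^\star)\|\le\lambda\rho B$. Smoothness gives $\mathbb E\|\nabla f(y)\|^2\le L^2B^2$. Using Jensen's inequality for the average over workers,
$$\mathbb E\big[\|x^{k+1}-x^\star\|^2\mid x^k\big]\le D^2-2\gamma\lambda(D^2-\rho BD)+\gamma^2L^2B^2.$$

The right side is a quadratic polynomial in $D$ with leading coefficient
$$1-2\gamma\lambda\big(1-\rho\sqrt{1+\omega}\big)+\gamma^2L^2(1+\omega).$$
For small $\gamma$ this is less than one. The polynomial is then at most $c'D^2+c''$ for some constants $c'\in(0,1)$ and $c''$. Iterating proves boundedness.

**(ii)** Choose $\psi\in(0,\pi/4)$ with $\tan2\psi=\sqrt\omega$, and let
$$\chi(y)=\|y-\langle y,a\rangle a\|\cos\psi-\langle y,a\rangle\sin\psi.$$
This function is convex, positively homogeneous and $1$-Lipschitz. Hence $\mathcal K=\{\chi\le0\}$ is a closed convex cone. It contains the ball of radius $\sin\psi$ around $a$, and $\operatorname{dist}(y,\mathcal K)\ge\chi(y)$. Define
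$$f(y)=\frac\mu2\|y\|^2+\frac M2\operatorname{dist}(y,\mathcal K)^2.$$
By Lemma 2, $f\in\mathcal F$. Its minimizer is zero, and $\nabla f(y)=\mu y+Mv$, where $v$ is $y$ minus its projection onto $\mathcal K$.

The vector $v$ has a nonpositive inner product with every point of $\mathcal K$. Applying this to the ball around $a$ gives
$$\langle v,a\rangle\le-\|v\|\sin\psi\le-\chi(y)\sin\psi.$$

Now let $y$ have at most $q$ nonzero entries. Then $\langle y,a\rangle^2\le p\|y\|^2$, so $\|y-\langle y,a\rangle a\|\ge\sqrt\omega\,\langle y,a\rangle$. Consequently,
$$\chi(y)\sin\psi\ge\big(\sqrt\omega\cos\psi-\sin\psi\big)\sin\psi\,\langle y,a\rangle=\frac{\sqrt{1+\omega}-1}2\,\langle y,a\rangle.$$
It follows that $\langle\nabla f(y),a\rangle\le-c\langle y,a\rangle$. Substituting into (3),
$$\langle x^{k+1},a\rangle\ge\langle x^k,a\rangle+\gamma c\,\Big\langle\frac1{np}\sum_i\mathbf P_i^kx^k,\ a\Big\rangle.$$
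The matrix $\frac1{np}\sum_i\mathbf P_i^k$ is independent of $x^k$ and has mean $\mathbf I$. It equals $\mathbf I$ when the masks partition $[d]$. Both claims follow by induction. ∎
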